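# Optimal Effective Sample Sizes for Time-to-Event Model-Assisted Phase I Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-to-event model-assisted designs count each patient with a pending outcome as a fraction of a patient, so that dose decisions can be read from a table. Lin and Yuan justified this device by bounding the approximation error in one patient's likelihood factor. We bound the error of the resulting decision, uniformly over the number of patients and their follow-up times. For the keyboard design, the worst-case error of the existing count grows linearly with the number of toxicities. A closed-form change of weight keeps it below one patient at every sample size, with the same table. We then determine the best accuracy attainable by any weight. At a decision boundary $a$, the minimax error converges to $\frac23(1-\sqrt{1-a})/(1+\sqrt{1-a})$ patients, which is 0.048 for $a=0.25$, and we give a weight that attains this limit. With $k$ summary statistics, the error for the usual keys decays geometrically in $k$, uniformly in the sample size. We also determine the minimax error for the BOIN and mTPI designs.

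## 1 Introduction

When accrual is fast or toxicity is delayed, a phase I trial must assign doses while some dose-limiting toxicity (DLT) outcomes are unknown. The likelihood then involves every pending patient's follow-up time, whereas a practical decision table can use only a short summary. The summary may change the decision. For example, suppose that the target DLT rate is 0.3, one of six patients has had a DLT, one has finished without a DLT, and four have completed 10%, 20%, 30% and 40% of their follow-up. The standard time-to-event keyboard table retains the dose, although the likelihood that it approximates calls for de-escalation. How large can such discrepancies be, and how far can a table avoid them?

Several approaches to pending outcomes are available. Cheung and Chappell (2000) introduced a likelihood weighted by follow-up. Yuan et al. (2018) used single imputation to extend the Bayesian optimal interval (BOIN) design (Liu and Yuan, 2015). Lin and Yuan (2018) replaced the factor $1-wp$ of a pending patient by $(1-p)^w$. This produces an effective sample size for BOIN, the keyboard design (Yan et al., 2017) and the modified toxicity probability interval (mTPI) design (Ji et al., 2010). Their Theorem 1 bounds the error in one factor, by 0.0255 when $p\le0.4$. Zhou et al. (2019) controlled the probability of departing from the complete-data decision, which is a different benchmark. Zhou and Ji (2024) studied convergence under the unapproximated likelihood. Recent designs continue to build on the Lin–Yuan effective sample size (Takeda and Kojima, 2026; Zhao et al., 2026). To our knowledge, its agreement with the exact likelihood at the level of decisions has been assessed only numerically.

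We strengthen the approximation theorem of Lin and Yuan in three respects. Our bounds cover all patients jointly, they concern the decision itself, and they are matched asymptotically by lower bounds valid for every choice of weight.

Section 2 presents the weights and their properties. Section 3 gives two interim examples, Section 4 evaluates the bounds, and Section 5 discusses their scope. All proofs are in Section 6.

## 2 Methodology

Let $p$ be the DLT probability at the current dose, with a uniform prior. Suppose that $y$ patients have had a DLT and $n$ have not. Each of the latter has a follow-up weight $w_i\in[0,1]$, the modeled probability that a DLT would already have appeared if it were going to occur. Completed patients have $w_i=1$. The exact likelihood is

$$L(p)=p^y\prod_{i=1}^n(1-w_ip).$$

We place no restriction on $n$ or on the $w_i$. When $y=0$, both $L$ and the approximations below are nonincreasing and give the same decision, so we assume $y\ge1$.

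### 2.1 Keyboard design

The keyboard design compares the posterior probabilities of adjacent intervals, or keys, of width $h$. It escalates if the most probable key is below the target key and de-escalates if it is above. Since $L$ is log-concave, so is $x\mapsto\int_x^{x+h}L$ (Prékopa, 1973). Apart from ties, the decision is therefore determined by comparing the target key with its two neighbors.

Fix either endpoint $a$ of the target key, and assume $0<h\le a<1/2$. Call the data *low* if

$$\int_{a-h}^aL(p)\,dp>\int_a^{a+h}L(p)\,dp,$$

and *high* if the reverse strict inequality holds. Low data at the lower endpoint call for escalation. High data at the upper endpoint call for de-escalation.

A *weight* is any function $g:[0,1]\to\mathbb R$ with $g(1)=1$. It may depend on $y$, $a$ and $h$. Its effective number of patients without DLT is $T_g=\sum_i g(w_i)$. Lin and Yuan use $g_{\rm LY}(w)=w$.

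**Definition** (*Decision error*). Among all data sets with $y$ DLTs, let

$$\mathcal E_y(g)=\sup_{\text{high data}}T_g-\inf_{\text{low data}}T_g .$$

This is the overlap, measured in patients, between the ranges of counts produced by the two exact decisions. Outside the overlap the count determines the decision. No cutoff can confine its mistakes to a distance smaller than $\mathcal E_y(g)/2$.

Throughout, we write

$$\rho=\frac{1-a}{a},\qquad H=\frac h{1-a},\qquad \kappa=\frac{1-\sqrt{1-a}}{1+\sqrt{1-a}},\qquad \epsilon_y=\min(h^2,1/y).$$

The letters $c$ and $C$ denote positive constants that depend only on $a$.

### 2.2 Likelihood with pending DLT data

The Lin–Yuan approximation is an expansion at $p=0$. We expand at the boundary instead. Put

$$u=\frac{p-a}{1-a},\qquad s(w)=\frac{(1-a)w}{1-aw},\qquad s_i=s(w_i),\qquad M=\sum_is_i .$$

Then $1-wp=(1-aw)\{1-s(w)u\}$. Replacing $1-su$ by $(1-u)^s$ gives a binomial likelihood proportional to $p^y(1-p)^M$. We call $s$ the *calibrated weight*. The quantity $a\{1-s(w)\}$ is a pending patient's conditional DLT probability when $p=a$. It is thus the probability behind the imputation of Yuan et al. (2018), evaluated at the boundary.

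The error in one factor satisfies

$$0\le(1-wp)-(1-aw)(1-u)^{s(w)}\le\frac{u^2}{8\{1-\max(u,0)\}}.\tag{2.1}$$

For $a=0.25$ this is below 0.014 on the whole range $p\le0.4$. For $a\le0.35$ and $h\le0.1$, it is below 0.0035 on the two keys being compared.

Errors in individual factors accumulate as patients are added. The following theorem shows that, with the calibrated weight, their effect on the decision stays bounded. Define $B_y$ and $G_y$ by requiring that

$$p^y(1-p)^{B_y}\qquad\text{and}\qquad p^y\exp\{-G_y\,p/(1-a)\}$$

each have equal integrals over the two keys. The number $B_y$ is the cutoff already tabulated by Lin and Yuan.

**Theorem 1.** *Let $y\ge1$ and $0<h\le a<1/2$.*

*(i) We have $y\rho<B_y\le G_y<B_y+1$. For any number of patients and any follow-up weights, the data are high if $M<B_y$ and low if $M>G_y$. Consequently,*

$$\mathcal E_y(s)\le G_y-B_y<1.$$

*(ii) We have $\mathcal E_y(s)\le2/3+C\epsilon_y$. For fixed $a$ and $h$, $\mathcal E_y(s)\to2/3$ as $y\to\infty$.*

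*(iii) In contrast, $\mathcal E_y(g_{\rm LY})>y-\kappa$. Every weight $g\ne s$ that does not depend on $y$ satisfies $\liminf_{y\to\infty}\mathcal E_y(g)/y>0$.*

### 2.3 Specifying the optimal weight

By part (iii), further improvement requires a weight that depends on $y$. For $w>0$, let $N_y(w)$ be the real number for which $p^y(1-wp)^{N_y(w)}$ has equal integrals over the two keys. Thus $N_y(w)$ patients with follow-up weight $w$ bring the decision to a tie, as do $B_y$ completed patients. This suggests

$$g_y^*(w)=B_y/N_y(w),\qquad g_y^*(0)=0.$$

These values can be computed before the trial by one-dimensional root finding.

**Theorem 2.** *For every $y\ge1$ and $0<h\le a<1/2$, the data are low if $T_{g_y^*}>B_y+C\epsilon_y$ and high if $T_{g_y^*}<B_y-\frac23\kappa-C\epsilon_y$. In particular,*

$$\mathcal E_y(g_y^*)\le\tfrac23\kappa+2C\epsilon_y .$$

*The constant is optimal: for fixed $a$ and $h$, as $y\to\infty$,*

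$$\inf_g\mathcal E_y(g)=\tfrac23\kappa+O(1/y),$$

*where the infimum is over all weights.*

The constant $\kappa$ equals $\max_w\{w-s(w)\}$, the most by which the existing weight overcounts a single patient. For sufficiently narrow keys or large $y$, the total error of $g_y^*$ over arbitrarily many pending patients is smaller than that one-patient error.

### 2.4 Calibrated TITE-keyboard design

The resulting time-to-event (TITE) design computes a count at each endpoint of the target key, using either $s$ or $g_y^*$. It escalates if the count at the lower endpoint exceeds its cutoff $B_y$, de-escalates if the count at the upper endpoint is below its cutoff, and otherwise stays. The two conditions cannot hold together (Section 6.7).

The existing cutoffs and safety rules need no change. Since $g_y^*(w)\le s(w)\le w$, the decision on given data is never more aggressive than that of Lin and Yuan.

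Greater accuracy is possible if more than one sum is recorded. Section 6.1 shows that the exact decision compares $M$ with a threshold $\Lambda\in[B_y,G_y]$ that depends on the data.

**Theorem 3.** *Let $k\ge2$. If two data sets with $M>0$ have the same $y$ and the same sums $\sum_is_i,\ldots,\sum_is_i^k$, then their exact thresholds differ by at most*

$$e_k=\frac{5}{3\rho}\,\frac{H^{k-2}}{4^{k-1}(1-H)^{k+1}}.$$

Hence $k$ sums determine the decision unless $|M-\Lambda|\le e_k$. The bound involves neither $y$ nor $n$. For $a=0.25$ and $h=0.1$, each additional sum divides it by 26.

### 2.5 Extension to mTPI and BOIN designs

For BOIN, call the data low or high according as the maximizer of $L$ is below or above a boundary $a$. For mTPI, consider the comparison between escalating and staying. Call the data low or high according as the average of $L$ over $(0,a)$ is greater or smaller than its average over $(a,a+h)$. Define $\mathcal E_y$ and, for mTPI, $g_y^*$ using these comparisons.

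**Theorem 4.** *(i) For BOIN, the calibrated weight is exact: the data are low if and only if $y/(y+M)<a$, and high if and only if $y/(y+M)>a$.*

*(ii) For mTPI with fixed $0<h<a<1/2$, as $y\to\infty$,*

$$\inf_g\mathcal E_y(g)\sim\mathcal E_y(g_y^*)\sim\frac{\kappa^{3/2}}4\,\Phi^{-1}\!\Big(\frac a{a+h}\Big)\sqrt{\rho y},$$

*where $\Phi$ is the standard normal distribution function.*

The best possible error is therefore zero for BOIN, bounded for the keyboard design, and of order $\sqrt y$ for mTPI.

## 3 Trial illustration

Take the target key $(0.25,0.35)$ and six patients, one of whom has had a DLT. The escalation and de-escalation cutoffs are 3.075 and 1.876.

In the example of the Introduction, uniform follow-up weights are $(1,0.1,0.2,0.3,0.4)$. The existing count is 2.0, so the table retains the dose. At $a=0.35$ the calibrated count is 1.727. The calibrated design de-escalates, and by Theorem 1(i) so does the exact rule.

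Now let the weights be $(1,1,0.3,0.4,0.5)$. The existing count is 3.2, so the table escalates. The calibrated counts are 3.005 at $a=0.25$ and 2.914 at $a=0.35$. Both the calibrated design and the exact rule retain the dose.

## 4 Numerical studies

The table evaluates the preceding quantities for $h=0.1$.

| Quantity | $a=0.25$ | $a=0.35$ |
|---|---|---|
| Interval $[B_1,G_1]$ | [3.075, 3.084] | [1.876, 1.883] |
| Error of the existing weight, $y=1$ | $>0.92$ | $>0.89$ |
| Error of the calibrated weight, $y=1$ | $<0.01$ | $<0.01$ |
| Limiting minimax error $2\kappa/3$ | 0.048 | 0.072 |
| Three-sum bound $e_3$, all $y$ | $<0.009$ | $<0.017$ |
| Four-sum bound $e_4$, all $y$ | $<0.0004$ | $<0.0008$ |

With a single DLT, calibration already reduces the worst-case error roughly a hundredfold.

## 5 Concluding remarks

We have determined how closely an effective sample size can reproduce the exact likelihood decision for three model-assisted designs. The calibrated weight has a closed form and an explicit guarantee at every sample size, which makes it the natural choice for small trials.

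The remainder constant in Theorem 2 has not been optimized or evaluated. The minimax lower bounds are worst-case statements and use many patients with short follow-up. Our benchmark is the exact likelihood for the supplied follow-up weights, and we have not simulated the effect on final dose selection.

## 6 Supplementary Materials

The single-crossing step below is a standard device for mode–median inequalities (Groeneveld and Meeden, 1977). The integration by parts adapts the classical moment recursion for Pearson distributions. The factor $2/3$ is familiar from the relation between the beta median and mode (Kerman, 2011).

### 6.1 The exact threshold

Note that $\rho>1$ and $H\le1/\rho<1$. For a probability measure $\sigma$ on $[0,1]$, write $\mu_j=\int s^j\,d\sigma$, with $\mu_0=1$. For $\lambda\ge0$, define the log-concave function

$$F(u)=(1+\rho u)^y\exp\Big\{\lambda\int\frac{\log(1-su)}s\,d\sigma(s)\Big\},$$

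where the integrand is $-u$ at $s=0$. For data with $M>0$, taking $\lambda=M$ and $\sigma=M^{-1}\sum_is_i\delta_{s_i}$ gives $F(u)=L(p)/L(a)$. Data with $M=0$ are high.

The difference $\int_0^HF-\int_{-H}^0F$ is positive at $\lambda=0$ and decreases strictly to $-\infty$. Let $\Lambda(\sigma)$ be its unique zero. The data are low exactly when $M>\Lambda(\sigma)$, and high exactly when $M<\Lambda(\sigma)$. Write $\ell(s)=\Lambda(\delta_s)$. Dropping the subscript $y$, we have

$$B=\ell(1),\qquad G=\ell(0),\qquad g^*(w)=\frac{B\,s(w)}{\ell(s(w))}.$$

At $\lambda=\Lambda=\Lambda(\sigma)$, define

$$A(u)=F(u)-F(-u),\qquad I_k=\int_{-H}^H\operatorname{sgn}(u)\,u^kF(u)\,du .$$

Thus $I_0=0$ and $I_1>0$. Since $|I_k|\le H^k\int_{-H}^H F$, all series in the $I_k$ below converge absolutely.

**Lemma 1.** *We have $\Lambda>y\rho$ and $I_k\ge0$ for all $k$. For even $k\ge2$, $I_k/k\le H^{k-2}I_2/2$. For every $j\ge1$,*

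$$(\Lambda-y\rho)I_j+\Lambda\sum_{k\ge1}(\rho\mu_{k-1}+\mu_k)I_{j+k}\le jI_{j-1}+(j+1)\rho I_j.\tag{6.1}$$

*Proof.* On $(0,H)$, $A$ has the sign of

$$\omega(u)=\frac12\log\frac{F(u)}{F(-u)}=\sum_{k\text{ odd}}(y\rho^k-\Lambda\mu_{k-1})\frac{u^k}k.$$

The numbers $y\rho^k-\Lambda\mu_{k-1}$ increase strictly to infinity. The first must be negative because $\int_0^HA=0$, so $\Lambda>y\rho$. If $k_0$ is the first odd index at which they are nonnegative, then $\omega(u)/u^{k_0}$ is strictly increasing. Hence $A$ changes sign exactly once, from negative to positive.

It follows that $F(H)\ge F(-H)$, and that $Q(u)=-\int_0^uA$ is nonnegative with $Q(0)=Q(H)=0$. For even $k\ge2$, integration by parts gives $I_k=k\int_0^Hu^{k-1}Q$. This proves the assertions for even $k$. For odd $k$, $I_k=\int|u|^kF>0$.

Let $P(u)=u^j(1+\rho u)F(u)$. Since $P(0)=0$,

$$\int_{-H}^H\operatorname{sgn}(u)P'(u)\,du=H^j\{(1+\rho H)F(H)+(-1)^j(1-\rho H)F(-H)\}\ge0 .$$

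Expanding $P'$ and using

$$(1+\rho u)\frac{F'(u)}{F(u)}=y\rho-\Lambda-\Lambda\sum_{k\ge1}(\rho\mu_{k-1}+\mu_k)u^k$$

gives (6.1). ∎

Take $j=1,2$ in (6.1), and use $I_2\le HI_1\le I_1/\rho$. This gives

$$0<\Lambda-y\rho\le2\rho,\qquad \Lambda I_2\le2I_1,\qquad \rho\Lambda I_3\le5I_1.\tag{6.2}$$

Along a line segment of measures, or along the path $s\mapsto\delta_s$, the implicit function theorem gives

$$\dot\Lambda=-\Lambda\,\frac{\sum_{k\ge2}\dot\mu_{k-1}I_k/k}{\sum_{k\ge1}\mu_{k-1}I_k/k}.\tag{6.3}$$

The denominator is at least $I_1$.

### 6.2 Proofs of Theorem 1(i) and Theorem 3

*Theorem 1(i).* By (6.3), raising the moments of $\sigma$ cannot raise $\Lambda$. Therefore $B\le\Lambda(\sigma)\le G$, and Lemma 1 gives $B>y\rho$. It remains to show $G-B<1$.

For $\sigma=\delta_s$ with $0<s<1$, (6.1) implies

$$\ell(s)(\rho+s)\sum_{k>j}s^{k-j-1}I_k\le jI_{j-1}+(j+1)\rho I_j .$$

Multiply by $s^{j-1}/\{j(j+1)\}$ and sum over $j\ge1$. Since $\sum_{j=1}^{k-1}1/\{j(j+1)\}=(k-1)/k$ and $I_0=0$,

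$$\ell(s)(\rho+s)\sum_{k\ge2}\frac{k-1}ks^{k-2}I_k\le\sum_{j\ge1}\Big(\frac s{j+2}+\frac\rho j\Big)s^{j-1}I_j<(\rho+s)\sum_{j\ge1}\frac{s^{j-1}I_j}j .$$

By (6.3), this says $-\ell'(s)<1$. Integrating over $(0,1)$ gives $G-B<1$. ∎

*Theorem 3.* The two measures $\sigma$ and $\sigma'$ have equal moments through degree $k-1$. At each point of the segment joining them, (6.3) gives

$$|\dot\Lambda|\le\Big|\int f\,d(\sigma'-\sigma)\Big|,\qquad f(s)=\frac\Lambda{I_1}\sum_{j\ge1}\frac{I_j}js^{j-1}.$$

For odd $j\ge3$ we have $I_j\le H^{j-3}I_3$. For even $j\ge4$, Lemma 1 gives $I_j/j\le H^{j-3}I_2/(2\rho)$. By (6.2), the coefficient of $s^i$ in $f$ therefore lies in $[0,5H^{i-2}/(3\rho)]$ for all $i\ge2$. Hence

$$\sup_{[0,1]}\frac{|f^{(k)}|}{k!}\le\frac5{3\rho}\sum_{i\ge k}\binom ikH^{i-2}=\frac5{3\rho}\frac{H^{k-2}}{(1-H)^{k+1}}.$$

Interpolation at the $k$ Chebyshev nodes of $[0,1]$ approximates $f$ to within $2\cdot4^{-k}$ times this bound. The interpolant has degree less than $k$, so its integral against $\sigma'-\sigma$ vanishes. As $|\sigma'-\sigma|$ has mass at most 2, we obtain $|\dot\Lambda|\le e_k$. ∎

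### 6.3 A uniform expansion

Put $\chi(x)=1-x/(e^x-1)$, $\gamma=y\rho H^2/2$, and

$$\psi(s)=\frac{\chi(\gamma(\rho+s))}{\rho+s}.$$

**Lemma 2.** *Uniformly in $y$, $h$ and $\sigma$,*

$$\Big|\Lambda(\sigma)-y\rho-\tfrac23(\rho^2-\mu_2)\psi(\mu_1)\Big|\le C\epsilon_y .$$

*Proof.* Let $d=\Lambda-y\rho$, $V=y\rho(\rho+\mu_1)$ and $K=y\rho(\rho^2-\mu_2)$. Then $y\le V\le Cy$, and $0<d\le2\rho$ by (6.2). For $0\le u\le1/(2\rho)$, the power series of $\log F$ gives

$$\log F(\pm u)=-Vu^2/2-R(u)\pm\omega(u),$$

where

$$0\le R(u)\le C(u^2+yu^4),\qquad |\omega(u)+du-Ku^3/3|\le C(u^3+yu^5).$$

In particular $|\omega(u)|\le Cu(1+yu^2)$. Choose $u_1\in(0,1/(2\rho)]$, depending only on $a$, so that $|\omega(u)|\le C+Vu^2/4$ on $[0,u_1]$.

We have $A=2e^{-Vu^2/2-R}\sinh\omega$. Using $|\sinh\omega-\omega|\le|\omega|^3e^{|\omega|}$ and $1-e^{-R}\le R$, we obtain on $[0,u_1]$

$$\big|A(u)-2e^{-Vu^2/2}(-du+Ku^3/3)\big|\le Cu^3(1+yu^2)^3e^{-Vu^2/4}\le Cu^3e^{-cyu^2}.$$

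If $u_1<u\le H$, concavity and $\log F(0)=0$ give

$$\log F(\pm u)\le(u/u_1)\log F(\pm u_1)\le C-cy.$$

Both $A$ and its approximation are then at most $Ce^{-cy}$ in absolute value. So the bound $Cu^3e^{-cyu^2}$ holds on all of $[0,H]$.

Let $J_k=\int_0^Hu^ke^{-Vu^2/2}\,du$. Since $\int_0^HA=0$ and $h\le H\le2h$, integration gives $|dJ_1-KJ_3/3|\le C\epsilon_y^2$. Also $J_1\ge c\epsilon_y$, and direct integration gives $J_3/J_1=(2/V)\chi(VH^2/2)$. Dividing by $J_1$ proves the lemma. ∎

We need the following shape properties on $(0,\infty)$: $\chi$ is increasing and concave, $\chi(x)/x$ is decreasing and convex, and $0\le\chi(x)\le\min(1,x/2)$. To verify them, put $z=x/2$ and write

$$\chi(x)=1+z-z\coth z,\qquad \frac{\chi(x)}x=\frac12-\frac12\Big(\coth z-\frac1z\Big).$$

The function $x/(e^x-1)$ decreases from 1 to 0, and $(z\coth z)''=2(z\coth z-1)/\sinh^2z>0$. The first two derivatives of $\coth z-1/z$ are

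$$\frac1{z^2}-\frac1{\sinh^2z}>0,\qquad \frac{2\cosh z}{\sinh^3z}-\frac2{z^3}<0 .$$

The last sign is Lazarević's classical inequality $(\sinh z/z)^3>\cosh z$ for $z>0$.

Lemma 2 and the monotonicity of $\chi$ now give

$$G-B\le\tfrac23\chi(\gamma\rho)+C\epsilon_y\le\min\{\tfrac23+C\epsilon_y,\ Cy\epsilon_y\}.\tag{6.4}$$

For fixed $a$ and $h$, they also give, uniformly in $\sigma$,

$$\Lambda(\sigma)=y\rho+\frac23\,\frac{\rho^2-\mu_2}{\rho+\mu_1}+O(1/y).\tag{6.5}$$

Finally, for $0\le\theta\le1$ and $t=\rho+\theta$,

$$\frac{\theta(1-\theta)}{\rho+\theta}=2\rho+1-t-\frac{\rho(\rho+1)}t\le(\sqrt{\rho+1}-\sqrt\rho)^2=\kappa.\tag{6.6}$$

Equality holds at $\theta^*=\sqrt{\rho(\rho+1)}-\rho\in(0,1)$. Since $w-s=s(1-s)/(\rho+s)$ for $s=s(w)$, this proves $\max_w\{w-s(w)\}=\kappa$.

### 6.4 A lower bound for arbitrary weights

For an integer $0\le m<B$, let $z(m)>0$ be the value at which $(1+\rho u)^y(1-u)^me^{-z(m)u}$ gives a tie. Then $z(0)=G$ and

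$$m+z(m)=\Lambda\big((1-\mu)\delta_0+\mu\delta_1\big),\qquad \mu=\frac m{m+z(m)}.\tag{6.7}$$

Consider data with $m$ completed patients and $k$ pending patients, each with the follow-up weight $w_\varepsilon$ defined by $s(w_\varepsilon)=\varepsilon$. Let $k^-(m)$ be the largest $k$ for which these data are high, and $k^+(m)$ the smallest for which they are low. The comparison is monotone in $k$, and $(1-\varepsilon u)^{\lfloor x/\varepsilon\rfloor}\to e^{-xu}$ uniformly on the keys for fixed $x$. Hence

$$\varepsilon k^\pm(m)\to z(m)\qquad(\varepsilon\downarrow0).\tag{6.8}$$

**Lemma 3.** *Let $0<m_1<m_2<B$ be integers, let $\theta=m_1/m_2$, and suppose that*

$$\zeta=(1-\theta)z(0)+\theta z(m_2)-z(m_1)\ne0 .$$

*Then every weight satisfies $\mathcal E_y(g)\ge|\zeta|m_2/(G+|\zeta|)$.*

*Proof.* Put $\eta=g(w_\varepsilon)/\varepsilon$. If $\zeta>0$, take the high data just constructed at $m=0$ and $m=m_2$, and the low data at $m=m_1$. If $\zeta<0$, interchange high and low. Average the two high-minus-low differences of $T_g$ with coefficients $1-\theta$ and $\theta$. The completed patients cancel, leaving

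$$\mathcal E_y(g)\ge\eta\,\zeta_\varepsilon,\qquad\zeta_\varepsilon\to|\zeta| .$$

Next compare $m_2$ completed patients alone, which are high data, with $k^+(0)$ pending patients alone, which are low data. This gives

$$\mathcal E_y(g)\ge m_2-\eta\,G_\varepsilon,\qquad G_\varepsilon=\varepsilon k^+(0)\to G .$$

For small $\varepsilon$, multiply these inequalities by the positive numbers $G_\varepsilon$ and $\zeta_\varepsilon$, respectively, and add. The terms in $\eta$ cancel, so no regularity of $g$ is needed. Let $\varepsilon\downarrow0$. ∎

The value of $\zeta$ is unchanged when each $z(m)$ is replaced by $m+z(m)$, so it can be computed from (6.7).

### 6.5 Proofs of Theorem 1(ii)–(iii) and Theorem 2

*Theorem 1(ii).* The upper bound follows from part (i) and (6.4). Let $m_2=\lceil B\rceil-1$. By (6.8),

$$\mathcal E_y(s)\ge G-\{m_2+z(m_2)\}.$$

At $m=m_2$, the proportion in (6.7) is $1+O(1/y)$. By (6.5), the right side equals $\frac23\rho-\frac23(\rho-1)+O(1/y)$. ∎

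*Theorem 1(iii).* Since $w_\varepsilon/\varepsilon\to1+1/\rho$, (6.8) supplies high data with $\sum_iw_i\to G(1+1/\rho)$. There are also low data with at most one pending patient and with $M>G$ arbitrarily close to $G$. These satisfy $\sum_iw_i\le M+\kappa$. Thus

$$\mathcal E_y(g_{\rm LY})\ge G/\rho-\kappa>y-\kappa .$$

Now let $g$ be independent of $y$, and fix $w>0$. By (6.2), there are both high and low data consisting of $y\rho/s(w)+O(1)$ patients with follow-up weight $w$. Comparing these with the corresponding data for $w=1$ gives

$$\mathcal E_y(g)\ge y\rho\,|g(w)/s(w)-1|-O(1).$$

If $g(0)\ne0$, adding patients with $w=0$ shows that $\mathcal E_y(g)=\infty$. ∎

*Theorem 2, upper bound.* We have $T_{g^*}=MB\int\ell(s)^{-1}d\sigma$. The exact decision therefore compares $T_{g^*}$ with $t(\sigma)=\Lambda(\sigma)B\int\ell(s)^{-1}d\sigma$, and

$$t(\sigma)-B=\int\frac B{\ell(s)}\{\Lambda(\sigma)-\ell(s)\}\,d\sigma(s).\tag{6.9}$$

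Replacing $B/\ell(s)$ by 1 changes this by at most $(G-B)^2/B$. By Theorem 1(i) and (6.4), that is at most $C\epsilon_y$. Lemma 2 now gives

$$|t(\sigma)-B+\tfrac23\Gamma|\le C\epsilon_y,\qquad \Gamma=\int(\rho^2-s^2)\psi(s)\,d\sigma-(\rho^2-\mu_2)\psi(\mu_1).$$

It suffices to show $0\le\Gamma\le\kappa$.

Both $\rho^2-s^2$ and $\psi$ are decreasing, so their covariance under $\sigma$ is nonnegative. Since $\psi$ is also convex,

$$\int(\rho^2-s^2)\psi\,d\sigma\ge(\rho^2-\mu_2)\int\psi\,d\sigma\ge(\rho^2-\mu_2)\psi(\mu_1).$$

Thus $\Gamma\ge0$. Next, $(\rho^2-s^2)\psi(s)=(\rho-s)\chi(\gamma(\rho+s))$ is concave, because $\chi$ is increasing and concave and $\rho>s$. Jensen's inequality and (6.6) give

$$\Gamma\le(\mu_2-\mu_1^2)\psi(\mu_1)\le\frac{\mu_1(1-\mu_1)}{\rho+\mu_1}\le\kappa .$$

*Theorem 2, lower bound.* For large $y$, take $m_2=\lceil B\rceil-1$ and $m_1=\lfloor\theta^*m_2\rfloor$. The proportions in (6.7) at $0,m_1,m_2$ are $0$, $\theta^*+O(1/y)$ and $1+O(1/y)$. By (6.5) and (6.6),

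$$\zeta=\frac23\Big\{\rho-\theta^*-\frac{\rho^2-\theta^*}{\rho+\theta^*}\Big\}+O(1/y)=\frac23\kappa+O(1/y).$$

Since $m_2/(G+|\zeta|)=1+O(1/y)$, Lemma 3 completes the proof. ∎

### 6.6 Proof of Theorem 4

For BOIN, $\log L$ is strictly concave and $(\log L)'(a)=(y\rho-M)/(1-a)$. This proves (i).

For mTPI, redefine $\Lambda(\sigma)$ by

$$h^{-1}\int_0^HF=a^{-1}\int_{-1/\rho}^0F,$$

and redefine $\ell$, $B$ and $G$ accordingly. The root is unique by the same monotonicity in $\lambda$. Equations (6.7)–(6.9) and Lemma 3 hold with the same proofs.

Let $V=y\rho(\rho+\mu_1)$ and $\lambda=y\rho+x\sqrt V$ for fixed $x$. The power series of $\log F$ gives

$$F(v/\sqrt V)\to\exp(-xv-v^2/2),$$

locally uniformly in $v$ and uniformly in $\sigma$. For a sufficiently large fixed $v_0$, the values at $\pm v_0$ are eventually below $e^{-1}$. Log-concavity then gives the bound $e^{-|v|/v_0}$ for $|v|\ge v_0$. Hence

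$$\frac{\int_{-1/\rho}^0F}{\int_0^HF}\to\frac{\Phi(x)}{1-\Phi(x)}$$

uniformly in $\sigma$. With $\xi=\Phi^{-1}\{a/(a+h)\}>0$, monotonicity in $\lambda$ yields

$$\Lambda(\sigma)=y\rho+\xi\sqrt{y\rho(\rho+\mu_1)}+o(\sqrt y),$$

again uniformly. By (6.9),

$$t(\sigma)-B=\xi\sqrt{y\rho}\Big\{\sqrt{\rho+\mu_1}-\int\sqrt{\rho+s}\,d\sigma\Big\}+o(\sqrt y).$$

The expression in braces lies between zero and the largest gap between $\sqrt{\rho+\theta}$ and its chord over $[0,1]$. That gap is

$$\frac{(\sqrt{\rho+1}-\sqrt\rho)^2}{4(\sqrt{\rho+1}+\sqrt\rho)}=\frac{\kappa^{3/2}}4,$$

attained at some $\theta_0\in(0,1)$. This proves the upper bound.

For the lower bound, take $m_2=\lceil B\rceil-1$ and $m_1=\lfloor\theta_0m_2\rfloor$. Then $\zeta=-\xi\sqrt{y\rho}\,\kappa^{3/2}/4+o(\sqrt y)$ and $m_2/(G+|\zeta|)\to1$. Apply Lemma 3. ∎

### 6.7 Other technical details

*Inequality (2.1).* Concavity gives $1-su-(1-u)^s\ge0$. For $u\le0$, Taylor's theorem bounds this difference by $u^2/8$. For $0\le u<1$, it equals $\sum_{k\ge2}|\binom sk|u^k$, and every coefficient is at most $1/8$. Multiply by $1-aw\le1$.

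*Compatibility of the two decisions.* Let the target key be $(a,b)$, and use superscripts for its endpoints. For either proposed weight, $MB/G\le T\le M$. Escalation therefore implies $M^{(a)}>B^{(a)}>y(1-a)/a$. Since $s^{(b)}(w)\ge s^{(a)}(w)(1-b)/(1-a)$, we get $M^{(b)}>y(1-b)/a$.

The function $p^y\exp\{-G^{(b)}p/(1-b)\}$ has equal integrals over $(a,b)$ and $(b,b+h)$. Its mode $y(1-b)/G^{(b)}$ must therefore exceed $a$. Thus $M^{(b)}>G^{(b)}$ and $T^{(b)}>B^{(b)}$, which excludes de-escalation.

## References

Cheung, Y. K. and Chappell, R. (2000). Sequential designs for phase I clinical trials with late-onset toxicities. *Biometrics* **56**, 1177–1182.

Groeneveld, R. A. and Meeden, G. (1977). The mode, median, and mean inequality. *The American Statistician* **31**, 120–121.

Ji, Y., Liu, P., Li, Y., and Bekele, B. N. (2010). A modified toxicity probability interval method for dose-finding trials. *Clinical Trials* **7**, 653–663.

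Kerman, J. (2011). A closed-form approximation for the median of the beta distribution. arXiv:1111.0433.

Lin, R. and Yuan, Y. (2018). Time-to-event model-assisted designs to accelerate phase I clinical trials. arXiv:1807.08393. Journal version: *Biostatistics* **21** (2020), 807–824.

Liu, S. and Yuan, Y. (2015). Bayesian optimal interval designs for phase I clinical trials. *Journal of the Royal Statistical Society, Series C* **64**, 507–523.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* **34**, 335–343.

Takeda, K. and Kojima, M. (2026). A seamless dose-optimization design for monotherapy and combination therapy. arXiv:2608.18435.

Yan, F., Mandrekar, S. J., and Yuan, Y. (2017). Keyboard: a novel Bayesian toxicity probability interval design for phase I clinical trials. *Clinical Cancer Research* **23**, 3994–4003.

Yuan, Y., Lin, R., Li, D., Nie, L., and Warren, K. E. (2018). Time-to-event Bayesian optimal interval design to accelerate phase I trials. *Clinical Cancer Research* **24**, 4921–4930.

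Zhao, J., Shi, X., and Xu, J. (2026). Shared Keyboard: an improved Bayesian design for phase I clinical trials via Beta kernel process. arXiv:2605.25043.

Zhou, T., Guo, W., and Ji, Y. (2019). PoD-TPI: probability-of-decision toxicity probability interval design to accelerate phase I trials. arXiv:1904.12981.

Zhou, T. and Ji, Y. (2024). Statistical frameworks for oncology dose-finding designs with late-onset toxicities: a review. *Statistical Science*; arXiv:2006.11676.
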